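# Robust Principal Component Analysis of Positive Semidefinite Matrices from Nearly Linearly Many Entries: A Zero-One Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust PCA splits a matrix into a low rank part and a residual that is small for a robust loss, ideally the number of nonzero entries. We determine the nondecreasing entrywise losses $\psi$ for which this can be done on every $n\times n$ positive semidefinite matrix without reading most of it.

Suppose that $\psi(tx)\le t^p\psi(x)$ for a fixed $p$ and all $t\ge1$, as holds for the $\ell_0$, $\ell_1$, Huber and Tukey losses. Then a randomized algorithm reads $n\,(k\log n/\varepsilon)^{O(1)}$ entries and builds, in the same time, a sketch that gives the loss of all matrices of rank at most $k$ simultaneously, within a factor $1\pm\varepsilon$. These entries therefore determine a nearly optimal decomposition, although we do not claim that the sketch can be minimized efficiently. No incoherence or noise model is assumed.

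We deduce a zero-one law. If $\psi(2x)/\psi(x)$ is bounded, then at fixed rank nearly linearly many entries suffice for a constant approximation ratio. Otherwise every ratio requires $\Omega(n^2)$ entries. For the $\ell_0$ loss we also compute a positive semidefinite low rank part with ratio $(2k)^{O(k)}$, in nearly linear time for fixed $k$.

## 1 Introduction

In *robust principal component analysis* one seeks a decomposition $M=L+S$ in which $L$ has low rank and $S$ collects the outliers. When $M$ is a covariance matrix, it is natural to require $L=UU^\top$ with $U\in\mathbb R^{n\times k}$. The quality of the decomposition is measured by

$$\|M-L\|_\psi=\sum_{i,j}\psi(|M_{ij}-L_{ij}|).$$

The choice $\psi(x)=\mathbf 1\{x\neq0\}$ counts the nonzero entries of $S$. The $\ell_1$ loss is its usual surrogate, and the Huber and Tukey losses also accommodate small dense noise.

Herrera, Krach, Kratsios, Ruyssen and Teichmann (2023) want this decomposition to be available almost instantly for every new positive semidefinite matrix. Their network, Denise, obtains it by one forward pass. Even one pass costs order $n^2$, however, whereas $U$ has only $nk$ entries. How much of $M$ does robust PCA have to see?

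We answer this question, up to factors polynomial in $k$ and $\log n$, for every nondecreasing loss. Our main result is that, under the growth condition $\psi(tx)\le t^p\psi(x)$, nearly linearly many adaptively chosen entries determine the *whole function* $L\mapsto\|M-L\|_\psi$ on matrices of fixed rank, up to a factor $1\pm\varepsilon$. This holds even when most outliers cannot be located. We provide guarantees for (i) this sketch, (ii) explicit approximate decompositions in nearly linear time, and (iii) the impossibility of reading $o(n^2)$ entries when the loss is not doubling.

## 2 Related Work

Principal component pursuit (Candès et al., 2011) recovers $L$ when it is incoherent and the support of $S$ is well spread. Under assumptions of this kind, nearly linearly many entries suffice (Cherapanamjeri et al., 2017).

Without such assumptions, the $\ell_0$ and $\ell_1$ problems for general matrices are NP-hard (Gillis and Vavasis, 2018). Approximation algorithms for $\ell_q$ losses were given by Song et al. (2017), Chierichetti et al. (2017), Ban et al. (2019) and Anderson et al. (2026). For $\ell_0$, see Bringmann et al. (2017) and Cohen-Addad et al. (2024). Song et al. (2019) prove a zero-one law for column subset selection under general losses. These algorithms use the whole matrix or lists of its nonzero entries.

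The closest works concern positive semidefinite inputs and the squared loss. Musco and Woodruff (2017) found a $(1+\varepsilon)$-approximation in sublinear time and proved that $\Omega(nk/\varepsilon)$ entries are necessary. Bakshi et al. (2020) matched this bound up to logarithms, and also obtained additive Frobenius guarantees for corrupted inputs. Both papers return one good matrix, and their analyses use the Euclidean structure of the loss. Bhattacharjee et al. (2026) use rejection sampling from the diagonal to draw an entry of a positive semidefinite matrix with probability proportional to $|M_{ij}|^q$, in time $O(n)$. We extend their idea to residuals $M-B$, which need not be semidefinite.

Several other tools are borrowed.

- We use barycentric spanners (Awerbuch and Kleinberg, 2008) and the union bound behind $\varepsilon$-nets (Haussler and Welzl, 1987).
- The coarse decomposition adapts the halving argument of Chierichetti et al. (2017) and Song et al. (2019), and adaptive sampling (Deshpande and Vempala, 2006). Its subroutines are in the spirit of active regression (Musco et al., 2022) and Scheffé tournaments (Devroye and Lugosi, 2001).
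- Sign patterns were used for uniform convergence over low rank matrices by Srebro et al. (2004).
- Our $\ell_0$ algorithm uses variants of randomly pivoted LU and Cholesky factorization (Gilles and Wilber, 2026; Chen et al., 2025).

The main new steps are Lemmas 5.4 and 5.8.

## 3 The Sketch

The construction has three stages.

### 3.1 Reducing the Diagonal

We first subtract a Nyström approximation $N$, built from few columns of $M$. The matrix $M-N$ is positive semidefinite, so its diagonal bounds all its entries. We choose the columns so that the loss of this diagonal is not much larger than the optimal loss. For any known low rank matrix $B$, we can then draw an entry of $M-B$ roughly in proportion to its loss, at a cost of about $n$ queries.

### 3.2 A Coarse Decomposition

We repeatedly draw columns according to their residual loss and fit all other columns to them. This gives a matrix $B$ of rank $O(k\log^3 n)$ whose loss is optimal up to a factor polynomial in $k$ and $\log n$.

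### 3.3 Estimating the Overlap

For a candidate $L$, put $R=M-B$ and $D=L-B$. Extending $\psi$ evenly, we have

$$\|M-L\|_\psi=\|R\|_\psi+\|D\|_\psi+\sum_{i,j}g(R_{ij},D_{ij}),\qquad g(x,y)=\psi(x-y)-\psi(x)-\psi(y).\tag{1}$$

The first term is a single number, and the second does not involve $M$. To control the third for all $L$, a union bound calls for about $nk$ samples. Drawing them from the residual would cost $n^2k$ queries.

The third term, however, is significant only where both $R$ and $D$ are large. Since $D$ has low rank, its losses lie below a product measure of controlled mass. We show that one product measure, computed from few rows and columns of $R$, captures this overlap for all $D$ at once. A sample from that measure costs a single query.

## 4 Theoretical Guarantees for the Sketch

All proofs are given in Section 5.

### 4.1 Notation

Let $n\ge2$ and $1\le k\le n$. We write $P_n$ for the set of real symmetric positive semidefinite $n\times n$ matrices, and $P_{k,n}$ for those of rank at most $k$. The $j$-th column of $X$ is $X_j$, and its $i$-th row is $X_{i\cdot}$. Logarithms are in base 2.

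A *loss* is a nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$ that is not identically zero. We extend it evenly. For a vector or matrix, $\|\cdot\|_\psi$ is the sum of the losses of the entries, and $\|\cdot\|_0$ is the number of nonzero entries. Put

$$\mathrm{opt}=\inf_{\operatorname{rank}L\le k}\|M-L\|_\psi,\qquad \mathrm{opt}_+=\inf_{L\in P_{k,n}}\|M-L\|_\psi .$$

A loss is *doubling* if $\psi(2x)\le C\psi(x)$ for some constant $C$ and all $x$. For $p\ge1$, let $\Psi_p$ be the set of losses satisfying

$$\psi(tx)\le t^p\psi(x)\qquad\text{for all }t\ge1,\ x\ge0 .$$

Such a loss is positive and continuous on $(0,\infty)$, but it may jump at $0$. The class $\Psi_p$ contains the $\ell_0$ loss and $x^q$ for $0<q\le p$. The Huber, Tukey and Cauchy losses belong to $\Psi_2$.

Algorithms query entries of $M$ adaptively and use exact real arithmetic. Queries, square roots, random draws, and evaluations of $\psi$ and of $v\mapsto\sup\{x:\psi(x)\le v\}$ have unit cost. We write $\mathrm{poly}(r)$ for a quantity bounded by $(2r\log n)^{C}$, where $C$ depends only on $p$. In particular, **this notation includes powers of $\log n$**.

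### 4.2 Simultaneous Approximation of All Low Rank Losses

**Theorem 4.1.** *Let $\psi\in\Psi_p$ and $0<\varepsilon\le1/3$. There is a randomized algorithm that, given any $M\in P_n$, uses $n\,\mathrm{poly}(k/\varepsilon)$ queries and operations and outputs a description of a function $F$. With probability at least $1-n^{-2}$,*

$$\bigl|F(L)-\|M-L\|_\psi\bigr|\le\varepsilon\,\|M-L\|_\psi\qquad\text{for all }L\in\mathbb R^{n\times n}\text{ of rank at most }k.\tag{2}$$

*After a successful run, given the factors of any such $L$, a number satisfying the same bound can be computed from the description alone. This takes $n\,\mathrm{poly}(k/\varepsilon)$ operations, uses fresh randomness, and succeeds with probability at least $1-n^{-2}$.*

Because (2) is uniform, constraints on $L$ can be chosen after the entries have been read.

**Corollary 4.2.** *Suppose that (2) holds, and let $\mathcal C$ be a nonempty closed set of matrices of rank at most $k$, for instance $P_{k,n}$. Then some $\hat L\in\mathcal C$ satisfies $F(\hat L)\le(1+\varepsilon)\inf_{\mathcal C}F$, and every such $\hat L$ satisfies*

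$$\|M-\hat L\|_\psi\le(1+5\varepsilon)\inf_{L\in\mathcal C}\|M-L\|_\psi .$$

The corollary bounds the number of entries read. It does not bound the time needed to find $\hat L$.

Two special cases are worth noting. For $\psi(x)=x$, the sketch gives the unsupervised loss of Denise on $M$ for all network weights at once. For $\psi(x)=x^2$, evaluating it at the output of Bakshi et al. (2020) estimates the optimal Frobenius error in time $n\,\mathrm{poly}(k/\varepsilon)$. Section 2.1 of that paper records it as open whether time $o(n^{3/2})$ is possible.

### 4.3 Explicit Decompositions in Nearly Linear Time

If some extra rank is allowed, every loss in $\Psi_p$ admits a fast decomposition.

**Theorem 4.3.** *Let $\psi\in\Psi_p$ and $M\in P_n$. With $n\,\mathrm{poly}(k)$ queries and operations one can compute the factors of a matrix $B$ of rank $O_p(k\log^3n)$ such that, with probability at least $1-n^{-2}$,*

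$$\|M-B\|_\psi\le\mathrm{poly}(k)\cdot\mathrm{opt}.$$

For the sparsity objective itself we can keep the rank and the Cholesky form, with a ratio independent of $n$.

**Theorem 4.4.** *There is an absolute constant $C$ such that, for any $M\in P_n$, one can compute $U\in\mathbb R^{n\times k}$ with $2^kn\,\mathrm{poly}(k)$ queries and operations so that, with probability at least $1-n^{-2}$,*

$$\|M-UU^\top\|_0\le(2k)^{Ck}\min_{L\in P_{k,n}}\|M-L\|_0 .$$

### 4.4 The Zero-One Law

**Theorem 4.5.** *Let $\psi$ be any loss.*

1. *If $\psi$ is doubling, there are constants $A$ and $C$, depending only on $\psi$, with the following property. An algorithm with unrestricted running time reads at most $n(2k\log n)^C$ entries of any $M\in P_n$ and, with probability at least $1-n^{-2}$, returns $L\in P_{k,n}$ with $\|M-L\|_\psi\le A\,\mathrm{opt}_+$.*
2. *If $\psi$ is not doubling, let $n$, $k$ and $A\ge1$ be arbitrary. Suppose that for every $M\in P_n$ an algorithm returns, with probability at least $2/3$, a matrix $L$ of any rank with $\|M-L\|_\psi\le A\,\mathrm{opt}_+$. Then it reads more than $n(n-1)/8$ entries in the worst case.*

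In the first case $\Omega(n)$ entries are necessary, because $M$ may consist of a single nonzero diagonal entry. Semidefiniteness cannot be dropped from Theorem 4.1, because distinguishing $0$ from a symmetric matrix with one nonzero pair takes $\Omega(n^2)$ queries.

## 5 Proofs

Until Section 5.6 we assume $\psi\in\Psi_p$. We repeatedly use

$$\psi\Bigl(\sum_lc_lx_l\Bigr)\le t^p\max_l\psi(x_l)\qquad\text{if }\sum_l|c_l|\le t\text{ and }t\ge1 .\tag{3}$$

In particular, $\|X+Y\|_\psi\le2^p(\|X\|_\psi+\|Y\|_\psi)$.

Fix $L^\star$ of rank at most $k$ such that $E=M-L^\star$ has loss $\omega=\|E\|_\psi\le2\,\mathrm{opt}$. This is possible even when $\mathrm{opt}=0$. In that case $M$ is a limit of matrices of rank at most $k$, and so has rank at most $k$ itself.

Let $\lambda=\lceil C\log n\rceil$ for a large constant $C$. *With high probability* means with failure probability at most $n^{-c}$, where $c$ can be made arbitrarily large by increasing $C$. We may assume $\varepsilon\ge1/n$, since otherwise all of $M$ can be stored. Outside Section 5.5 we then use only $n^{O(1)}$ such events, and we assume as we go that they hold. A rejection sampler is aborted after $\lambda$ times the stated bound on its expected cost. With high probability this never happens.

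### 5.1 Spanners and Low Rank Matrices

Consider at most $n$ vectors $v_i\in\mathbb R^r$. A set $G$ of at most $r$ indices *covers* $i$ if $v_i=\sum_{l\in G}c_lv_l$ with all $|c_l|\le2$. A *spanner* of an index set $Z$ is a subset of $Z$ that indexes linearly independent vectors and covers every element of $Z$. A spanner exists and can be computed in $O(|Z|\,r^{O(1)})$ operations (Awerbuch and Kleinberg, 2008).

**Lemma 5.1.** *Let $Z$ be a random index set such that $\mathbb P(Z\cap Y=\emptyset)\le e^{-q|Y|}$ for every fixed index set $Y$. With high probability, every spanner of $Z$ covers all but at most $r\lambda/q$ indices.*

*Proof.* There are at most $(n+1)^r$ sets $G$ of size at most $r$. Suppose $G$ leaves more than $r\lambda/q$ indices uncovered. Then $Z$ avoids all these indices with probability at most $e^{-r\lambda}$. A union bound finishes the proof. ∎

Let $H=\lceil\log n\rceil$ and $A\in\mathbb R^{n\times r}$. A *probe* for $A$ is drawn as follows. For each $h=0,\dots,H$, keep every row of $A$ independently with probability $2^{-h}$, and let $G_h$ be a spanner of the rows kept. Let $h(i)$ be the largest $h$ for which $G_h$ covers $i$. It exists because $G_0$ covers every index. Define

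$$\mu_i=(2r)^p2^{-h(i)},\qquad [z]=\max_{0\le h\le H}\ \max_{i\in G_h}2^h\psi(z_i)\quad(z\in\mathbb R^n),$$

with an empty maximum equal to $0$. Drawing a probe costs $n\,\mathrm{poly}(r)$ operations, and $[z]$ depends on at most $r(H+1)$ coordinates of $z$.

**Lemma 5.2.** *A probe has the following properties.*

1. *$\psi(z_i)\le\mu_i[z]$ for all $i$ and all $z$ in the column space of $A$.*
2. *With high probability, $\sum_i\mu_i\le\mathrm{poly}(r)$.*
3. *$\mathbb E[z]\le(H+1)\|z\|_\psi$ for every fixed $z\in\mathbb R^n$.*

*Proof.* The coordinate $z_i$ is a combination of the coordinates in $G_{h(i)}$ with coefficients bounded by $2$. So (3) gives the first claim.

If $h(i)=h<H$, then $G_{h+1}$ does not cover $i$. By Lemma 5.1 there are at most $r\lambda2^{h+1}$ such indices. Hence $\sum_i2^{-h(i)}\le2r\lambda H+1$, which gives the second claim.

For the third, bound the maximum by the sum over all levels and all rows kept. ∎

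**Lemma 5.3.** *Let $X\in\mathbb R^{n\times n}$ be given by factors with $r$ columns. After $n\,\mathrm{poly}(r)$ operations, the following hold with high probability.*

1. *We have vectors $a,b\ge0$ with $\psi(X_{ij})\le a_ib_j$ for all $i,j$, and $\|a\|_1\|b\|_1\le\mathrm{poly}(r)\|X\|_\psi$.*
2. *We can recognize whether $X$, or any prescribed column of $X$, is zero. If it is not, we can draw one of its entries with probability proportional to its loss, in expected time $\mathrm{poly}(r)$.*
3. *For $0<\delta<1$, we can estimate $\|X\|_\psi$ within a factor $1\pm\delta$ in time $\mathrm{poly}(r/\delta)$.*

*In particular, vectors as in the first claim exist for every matrix of rank at most $r$.*

*Proof.* Draw $\lambda$ independent probes for the left factor. Each gives a valid bound with $a_i=\mu_i$ and $b_j=[X_j]$. By Markov's inequality, each probe satisfies $\|b\|_1\le2(H+1)\|X\|_\psi$ with probability at least $1/2$. Keeping the best probe proves the first claim. The bound vanishes exactly when $X=0$.

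If $X\ne0$, propose $(i,j)$ with probability proportional to $a_ib_j$, and accept it with probability $\psi(X_{ij})/(a_ib_j)$. The overall acceptance probability is

$$\frac{\|X\|_\psi}{\|a\|_1\|b\|_1}\ge\frac1{\mathrm{poly}(r)}.$$

The same argument applies to each single column, using the best probe for that column. This proves the second claim. The third follows from Chernoff's bound for the frequency of acceptance. ∎

### 5.2 Sampling from the Residual

For an index set $J$, let $M_J$ consist of the columns of $M$ in $J$. The Nyström approximation is $N=M_JM_{JJ}^{+}M_J^\top$. The Schur complement $M-N$ is positive semidefinite, and its diagonal entries are

$$d_i=\min\{x^\top Mx:\ x\in e_i+\operatorname{span}(e_l:l\in J)\}.$$

They can only decrease as $J$ grows. Put $\tau=\sum_i\psi(d_i)$. Since $|(M-N)_{ij}|\le\max(d_i,d_j)$, we have

$$\psi((M-N)_{ij})\le\max(\psi(d_i),\psi(d_j)),\qquad\|M-N\|_\psi\le2n\tau.\tag{4}$$

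**Lemma 5.4.** *With $n\,\mathrm{poly}(k)$ queries and operations one can find a set $J_0$ such that, with high probability, $|J_0|=O(k\log^2n)$ and $\tau\le\alpha_0\,\mathrm{opt}$, where $\alpha_0=\mathrm{poly}(k)$.*

*Proof.* Start with $J=\emptyset$ and $I=\{1,\dots,n\}$. While $m=|I|>0$, do the following.

1. Add each element of $I$ to $J$ independently with probability $\min(1,4k\lambda/m)$.
2. Recompute $d$.
3. Remove from $I$ the $\lceil m/2\rceil$ indices with the smallest $d_i$.

Let $J_0$ be the final set. There are at most $H+1$ stages, so Chernoff's bound gives the claims on size and cost.

Consider one stage. At most $m/8$ entries of $E$ have loss greater than $8\omega/m$. Call $i\in I$ *clean* if neither row $i$ nor column $i$ contains such an entry. At least $3m/4$ indices are clean.

Apply Lemma 5.1 to the clean rows of $L^\star$, which lie in a space of dimension at most $k$. A spanner $G$ of the clean indices sampled in this stage covers all but $m/4$ clean indices. Thus at least $\lceil m/2\rceil$ indices are clean and covered.

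For such an index $i$, the covering coefficients give a vector $x=e_i-\sum_{l\in G}c_le_l$ with $x^\top L^\star=0$ and $\|x\|_1\le2k+1$. It is supported on clean indices. Therefore

$$d_i\le x^\top Mx=x^\top Ex,\qquad\text{and by (3),}\qquad\psi(d_i)\le(2k+1)^{2p}\,\frac{8\omega}m .$$

The removed indices have the smallest values of $d$, so they obey the same bound. Each stage thus contributes at most $8(2k+1)^{2p}\omega$ to the final value of $\tau$. ∎

From now on $N$, $d$ and $\tau$ refer to $J_0$. For a matrix $B$, define

$$R=M-B,\qquad\Delta=\|R\|_\psi+\tau,\qquad W_{ij}=\frac{\psi(R_{ij})+\tau/n^2}{\Delta}.\tag{5}$$

When $\Delta>0$, the matrix $W$ is a probability distribution on pairs.

**Lemma 5.5.** *Let $B$ be given by factors with $\mathrm{poly}(k)$ columns. After $n\,\mathrm{poly}(k)$ operations, with high probability we can recognize whether $\Delta=0$. If $\Delta>0$, we can draw independent samples from $W$ at expected cost $n\,\mathrm{poly}(k)$ each. We can also estimate $\Delta$ within a factor $1\pm\delta$, with high probability, at cost $n\,\mathrm{poly}(k/\delta)$.*

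*Proof.* Apply Lemma 5.3 to $X=N-B$. By (3) and (4),

$$\psi(R_{ij})+\tau/n^2\le Q_{ij}:=2^p\bigl(\psi(d_i)+\psi(d_j)+a_ib_j\bigr)+\tau/n^2 .$$

Since $\|X\|_\psi\le2^p(2n\tau+\|R\|_\psi)$, we have $\Delta\le\sum Q_{ij}\le n\,\mathrm{poly}(k)\Delta$.

The measure $Q$ is a known sum of four product measures, so we can sample from it. Rejection sampling from $Q$ uses one query per trial. It accepts with probability $\Delta/\sum Q_{ij}\ge1/(n\,\mathrm{poly}(k))$. The frequency of acceptance estimates $\Delta$. ∎

If $\tau=0$, then $M=N$ is known exactly. Theorems 4.1 and 4.3 then hold with $B=N$ and $F(L)=\|N-L\|_\psi$, by Lemma 5.3. We assume $\tau>0$ in the next two subsections, so that also $\omega>0$.

### 5.3 Proof of the Coarse Decomposition

The next lemma fits all columns of $M$ to a given set of columns. It is important that no column becomes worse by more than a constant factor.

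**Lemma 5.6.** *Let $J\supseteq J_0$ have size $\mathrm{poly}(k)$, and let $B$ be given by factors with $\mathrm{poly}(k)$ columns. Put $\delta_j=\inf_x\|M_j-M_Jx\|_\psi$. At cost $n\,\mathrm{poly}(k)$ one can compute the factors of a matrix $B'$ such that each $B'_j$ equals $B_j$ or lies in the column space of $M_J$. With high probability, for all $j$,*

$$\|M_j-B'_j\|_\psi\le16^{p+1}\min\bigl\{\|M_j-B_j\|_\psi,\ \mathrm{poly}(k)(\delta_j+\tau/n)\bigr\}.$$

*Proof.* **Candidates.** Read $A=M_J$ and draw $\lambda$ independent probes for it. Fix $j$ and put $y=M_j-N_j$. The vector $N_j$ lies in the column space of $A$. We can therefore fix $x^\star$, independently of the probes, with $\|y-Ax^\star\|_\psi\le\delta_j+\tau/n$.

Consider one probe. For $v>0$, the condition $[y-Ax]\le v$ is a system of at most $s=\mathrm{poly}(k)$ inequalities $|(y-Ax)_i|\le\theta$, each with its own known $\theta\in[0,\infty]$. Impose those with $\theta=0$ as equations and drop those with $\theta=\infty$. Then minimize the sum of $(y-Ax)_i^2/\theta^2$ over the remaining ones. If the system is feasible, this minimum is at most $s$, and the minimizer satisfies

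$$[y-Ax]\le s^{p/2}v .$$

Try $v=\tau/n,\,2\tau/n,\,4\tau/n,\dots$ and stop as soon as this inequality holds. By (4) we have $[y]\le2n\tau$, so $O(\log n)$ trials suffice. The final value satisfies $v\le\max(\tau/n,\,2[y-Ax^\star])$. Moreover, Lemma 5.2 gives

$$\|A(x-x^\star)\|_\psi\le\mathrm{poly}(k)\bigl([y-Ax]+[y-Ax^\star]\bigr).$$

With high probability, at least one probe has $[y-Ax^\star]\le2(H+1)(\delta_j+\tau/n)$. Its candidate $N_j+Ax$ then approximates $M_j$ with loss at most $\mathrm{poly}(k)(\delta_j+\tau/n)$.

**Selection.** Add $B_j$ to the $\lambda$ candidates and compare every pair $b,b'$ as follows. If $b=b'$, either may win. Otherwise draw $\lambda$ coordinates $i$ with probabilities proportional to $\psi(b_i-b'_i)$. Each coordinate votes for the candidate closer to $M_{ij}$, and the majority wins. Ties are broken by a fixed rule. As $j$ varies, the differences $b-b'$ form the columns of $O(\lambda^2)$ known matrices of rank $\mathrm{poly}(k)$. Lemma 5.3 therefore provides the samples within the stated cost.

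Suppose $b$ wins. By Hoeffding's inequality, with high probability the coordinates that favor $b$ carry at least a third of $\|b-b'\|_\psi$. On these coordinates $|b_i-b'_i|\le2|M_{ij}-b'_i|$. Hence $\|b-b'\|_\psi\le3\cdot2^p\|M_j-b'\|_\psi$, and so

$$\|M_j-b\|_\psi\le4^{p+1}\|M_j-b'\|_\psi .$$

Let $B'_j$ be a candidate with the most wins. It beats every other candidate directly or through one intermediate candidate, since otherwise that other candidate would have more wins. Applying the last inequality at most twice proves the lemma. ∎

Theorem 4.3 is contained in the following statement.

**Proposition 5.7.** *At cost $n\,\mathrm{poly}(k)$ one can compute the factors of a matrix $B$ of rank $O_p(k\log^3n)$ such that, with high probability, the quantity $\Delta$ in (5) satisfies $\Delta\le\alpha\,\mathrm{opt}$, where $1\le\alpha\le\mathrm{poly}(k)$.*

*Proof.* Start with $B=N$, so that $\Delta\le(2n+1)\tau$. Put

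$$\gamma=\frac{16^{-(p+1)}}6,\qquad T=\lceil\log(n/\gamma)\rceil,\qquad s=\Bigl\lceil\frac{2k\lambda(T+1)}\gamma\Bigr\rceil .$$

In one round, draw $s$ samples from $W$. Let $J$ consist of $J_0$ and the columns of these samples. Replace $B$ by the matrix $B'$ of Lemma 5.6.

In each draw, column $j$ has probability $\rho_j/\Delta$, where $\rho_j=\|R_j\|_\psi+\tau/n$. Put $\omega_j=\|E_j\|_\psi$. We set aside three sets of columns, each of total $\rho$-mass at most $\gamma\Delta$.

The first set consists of the columns with $\rho_j\le2^{-T-1}\Delta$. The second consists of those with $\omega_j>\omega\rho_j/(\gamma\Delta)$. Both mass bounds follow by summation.

Divide the other columns into the classes $2^{-t-1}<\rho_j/\Delta\le2^{-t}$, for $t=0,\dots,T$. In class $t$, apply Lemma 5.1 to the columns of $L^\star$, with $q=s2^{-t-1}$. A spanner $G$ of the sampled columns of the class covers all but $k\lambda2^{t+1}/s$ of its columns. The uncovered ones have mass at most $2k\lambda\Delta/s$. The third set consists of the uncovered columns of all classes.

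For any remaining column $j$, we have $M_j-\sum_{l\in G}c_lM_l=E_j-\sum_{l\in G}c_lE_l$. Also $\rho_l\le2\rho_j$ for $l\in G$. Hence

$$\delta_j\le(2k+1)^p\Bigl(\omega_j+\sum_{l\in G}\omega_l\Bigr)\le(2k+1)^{p+1}\frac{\omega\rho_j}{\gamma\Delta}.$$

These numbers sum to at most $\mathrm{poly}(k)\,\omega$. In Lemma 5.6, use the first bound for the columns set aside and the second bound for the rest. The new value of $\Delta$ satisfies

$$\Delta'\le16^{p+1}\bigl(3\gamma\Delta+\mathrm{poly}(k)(\omega+\tau)\bigr)+\tau\le\Delta/2+\mathrm{poly}(k)\,\mathrm{opt}.$$

After $\lceil\log(2n+1)\rceil$ rounds we have $\Delta\le\mathrm{poly}(k)\,\mathrm{opt}$. Throughout, the columns of $B$ lie in the span of $|J_0|+O(s\log n)=O_p(k\log^3n)$ columns of $M$. ∎

### 5.4 Proof of the Simultaneous Approximation

The following lemma concerns an arbitrary distribution on pairs. Its marginals cannot in general be learned from a few rows and columns. The lemma shows that the part that is missed has little overlap with *every* product measure.

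**Lemma 5.8.** *Let $W$ be a strictly positive probability distribution on $\{1,\dots,n\}^2$, with row marginals $\xi_i$ and column marginals $\zeta_j$. Let $K\ge1$ and $0<\theta<1$, and put $\Lambda=K/\theta^5$ and $s=\lceil\lambda K^2/\theta^6\rceil$. Draw $(i_1,j_1),\dots,(i_s,j_s)$ independently from $W$, and define the probability vectors*

$$\hat\xi_i=\frac1s\sum_{t=1}^s\frac{W_{ij_t}}{\zeta_{j_t}},\qquad\hat\zeta_j=\frac1s\sum_{t=1}^s\frac{W_{i_tj}}{\xi_{i_t}} .$$

*With high probability, simultaneously for all probability vectors $a$ and $b$,*

$$\sum_{(i,j):\ \max(W_{ij},\,Ka_ib_j)>\Lambda\hat\xi_i\hat\zeta_j}\min(W_{ij},Ka_ib_j)\le7\theta .$$

*Proof.* Put $\Gamma=K/\theta^2$ and $V_{ij}=\min(W_{ij},\Gamma\xi_i\zeta_j)$. The matrix $V$ does not depend on $a$ or $b$.

For fixed $i$, the variables $V_{ij_t}/\zeta_{j_t}$ lie in $[0,\Gamma\xi_i]$ and have mean $\sum_jV_{ij}$. Their average is at most $\hat\xi_i$. By Hoeffding's inequality, with high probability,

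$$\sum_jV_{ij}\le\hat\xi_i+\theta\xi_i\qquad\text{for all }i .$$

Call row $i$ *missed* if $\hat\xi_i<\theta\xi_i$. The missed rows then have total $V$-mass at most $2\theta$. The same holds for the missed columns, which are defined symmetrically. The rest of the proof is deterministic.

Given $a$ and $b$, split the entries into three groups.

The first group consists of the entries with $\xi_i<\theta a_i$ or $\zeta_j<\theta b_j$. Its $W$-mass is at most $2\theta$. Outside this group we have $Ka_ib_j\le\Gamma\xi_i\zeta_j$, and hence $\min(W_{ij},Ka_ib_j)\le V_{ij}$.

The second group consists of the other entries in a missed row or column. It contributes at most $4\theta$.

On the third group,

$$Ka_ib_j\le\Gamma\theta^{-2}\hat\xi_i\hat\zeta_j=\theta\Lambda\hat\xi_i\hat\zeta_j .$$

Such an entry appears in the sum only if $W_{ij}>\Lambda\hat\xi_i\hat\zeta_j$, and it then contributes at most $\theta W_{ij}$. The third group therefore contributes at most $\theta$. ∎

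*Proof of Theorem 4.1.* **A pointwise bound.** For $0<\delta\le1/2$, the function $g$ in (1) satisfies

$$|g(x,y)|\le2^p\delta\max(\psi(x),\psi(y))+(2/\delta)^p\min(\psi(x),\psi(y)).\tag{6}$$

To see this, assume $|y|\le|x|$. If $|y|\le\delta|x|$, then $\psi(x-y)$ lies between $(1-\delta)^p\psi(x)$ and $(1+\delta)^p\psi(x)$. Hence $|g|\le2^p\delta\psi(x)+\psi(y)$. If $|y|>\delta|x|$, then $|g|\le2^p\psi(x)\le(2/\delta)^p\psi(y)$.

**Construction.** Take $B$ and $\alpha$ from Proposition 5.7, and define $R$, $\Delta$ and $W$ by (5). Let $\kappa=\mathrm{poly}(k)$, with $\kappa\ge1$, be the factor in the first claim of Lemma 5.3 for rank $k+\operatorname{rank}B$. With a sufficiently small constant $c_p>0$, put

$$\delta=\frac{c_p\varepsilon}\alpha,\qquad K_0=\frac{(2/\delta)^p}\delta,\qquad K=\kappa K_0,\qquad\theta=\frac1{7K_0}.$$

Use Lemma 5.5 to compute $\hat\Delta$ with $|\hat\Delta-\Delta|\le\delta\Delta$, and to draw the samples of Lemma 5.8. Reading the rows and columns of these samples determines $\hat\xi$ and $\hat\zeta$, because the unknown normalization $\Delta$ cancels.

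Put $t_{ij}=2\Lambda\hat\Delta\hat\xi_i\hat\zeta_j$. For $L$ of rank at most $k$ and $D=L-B$, define

$$h_L(i,j)=\begin{cases}g(R_{ij},D_{ij})/(\hat\xi_i\hat\zeta_j)&\text{if }\psi(R_{ij})\le t_{ij}\text{ and }\psi(D_{ij})\le t_{ij},\\0&\text{otherwise.}\end{cases}$$

Draw $m$ new independent pairs $(i'_u,j'_u)$ from $\hat\xi\otimes\hat\zeta$, where $m$ is specified below, and query these entries. Set

$$F(L)=\hat\Delta-\tau+\|L-B\|_\psi+\frac1m\sum_{u=1}^mh_L(i'_u,j'_u).$$

This function is determined by the stored data.

**The omitted entries.** Let $O_L$ be the set of entries in the second case of the definition of $h_L$. We claim that, for every $L$,

$$\sum_{O_L}\min(\psi(R_{ij}),\psi(D_{ij}))\le\frac{\Delta+\|D\|_\psi}{K_0}.\tag{7}$$

If $\|D\|_\psi>K_0\Delta$, this holds because the left side is at most $\Delta$. Otherwise, Lemma 5.3 gives probability vectors $a,b$ with $\psi(D_{ij})\le\Delta Ka_ib_j$. We also have $\psi(R_{ij})\le\Delta W_{ij}$ and $t_{ij}\ge\Lambda\Delta\hat\xi_i\hat\zeta_j$. Every entry of $O_L$ therefore occurs in the sum of Lemma 5.8. The left side of (7) is then at most $7\theta\Delta=\Delta/K_0$, which proves the claim.

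Combining (6) and (7) gives

$$\sum_{O_L}|g(R_{ij},D_{ij})|\le(2^p+1)\,\delta\,(\Delta+\|D\|_\psi).\tag{8}$$

**Uniform convergence.** Condition on everything except the last $m$ samples. The mean of $h_L$ under $\hat\xi\otimes\hat\zeta$ is the sum of $g(R_{ij},D_{ij})$ over the entries outside $O_L$. Moreover, $|h_L|\le2^{p+2}\Lambda\Delta$.

Fix $(i,j)$ and regard $h_L(i,j)$ as a function of $x=L_{ij}$. It vanishes outside an interval, possibly empty. On this interval it is a constant plus the difference of the functions

$$\frac{\psi(M_{ij}-x)}{\hat\xi_i\hat\zeta_j}\qquad\text{and}\qquad\frac{\psi(x-B_{ij})}{\hat\xi_i\hat\zeta_j}.$$

Each has at most two monotone pieces and takes values in $[0,2^{p+2}\Lambda\Delta]$ there. We can therefore choose $\nu=O_p(\Lambda/\delta)$ cut points, with $\nu\ge2$, such that $h_L(i,j)$ varies by at most $\delta\Delta$ on each complementary open interval.

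Call two matrices equivalent if they give the same sign to $L_{ij}-c$ for every $(i,j)$ and each of its cut points $c$. Equivalent matrices satisfy $|h_L-h_{L'}|\le\delta\Delta$ everywhere. Writing $L=UV^\top$, the expressions $L_{ij}-c$ are $\nu n^2$ quadratic polynomials in $2nk$ variables.

We use the following form of Warren's theorem (Warren, 1968; Goldberg and Jerrum, 1995). If $u\ge v$, then $u$ real polynomials of degree at most $d$ in $v$ variables realize at most $(8edu/v)^v$ sign patterns in $\{-1,0,1\}^u$. There are thus at most $(8e\nu n)^{2nk}$ equivalence classes.

Apply Hoeffding's inequality with deviation $\delta\Delta$ to one representative of each class, and take

$$m=\bigl\lceil C_p(\Lambda/\delta)^2\bigl(nk\log(8e\nu n)+\lambda\bigr)\bigr\rceil=n\,\mathrm{poly}(k/\varepsilon).$$

With high probability, the empirical mean of $h_L$ is then within $3\delta\Delta$ of its mean, for every $L$ of rank at most $k$.

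**Conclusion.** By (1), (8) and the bound on $\hat\Delta$,

$$\bigl|F(L)-\|M-L\|_\psi\bigr|\le(2^p+5)\,\delta\,(\Delta+\|D\|_\psi).$$

We have $\Delta\le\alpha\,\mathrm{opt}\le\alpha\|M-L\|_\psi$ and $\|D\|_\psi\le2^p(\|M-L\|_\psi+\Delta)$. For small enough $c_p$, the right side is thus at most $\frac\varepsilon2\|M-L\|_\psi$. The construction uses $\mathrm{poly}(k/\varepsilon)$ samples from $W$, together with their rows and columns, and $m$ further entries. Its total cost is $n\,\mathrm{poly}(k/\varepsilon)$.

To evaluate $F(L)$, compute the empirical mean exactly, and estimate $\|L-B\|_\psi$ within a factor $1\pm\delta$ by Lemma 5.3. This adds an error of at most $\delta\|D\|_\psi\le\frac\varepsilon2\|M-L\|_\psi$. ∎

*Proof of Corollary 4.2.* By (2), $F$ is nonnegative. If $\inf_{\mathcal C}F>0$, the existence of $\hat L$ is clear. If the infimum is $0$, then $M$ is a limit of elements of $\mathcal C$, so $\hat L=M$ is admissible. The ratio is at most $(1+\varepsilon)^2/(1-\varepsilon)\le1+5\varepsilon$. ∎

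### 5.5 Proof of the Sparse Decomposition with a Cholesky Factor

In this subsection $\psi$ is the $\ell_0$ loss, and we write $|X|=\|X\|_0$ for vectors and matrices. Define

$$\eta_t(X)=\min_{\operatorname{rank}L\le t}|X-L|,\qquad\sigma_t(X)=\min_{L\in P_{t,n}}|X-L| .$$

The letters $L$ and $E$ are used locally in the next two proofs. The first lemma yields an approximation of rank $k$, and the second makes it positive semidefinite.

**Lemma 5.9.** *Let $R\ne0$ and $t\ge1$. Let $(i,j)$ be a uniformly random nonzero entry of $R$, and put $R'=R-R_jR_{i\cdot}/R_{ij}$. Then $\mathbb E\,\eta_{t-1}(R')\le14\,\eta_t(R)$.*

*Proof.* Write $R=L+E$ with $\operatorname{rank}L\le t$ and $|E|=\eta_t(R)$. Then $|E|\le|R|$, so $|L|\le2|R|$. Put $\Pi=I-R_je_i^\top/R_{ij}$, so that $R'=\Pi R$ and $\Pi R_j=0$.

Given $j$, the index $i$ is uniform on the support of $R_j$. For any matrix $X$ that depends only on $j$, it follows that

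$$\mathbb E_i|\Pi X|\le|X|+|R_j|\,\mathbb E_i|X_{i\cdot}|\le2|X| .$$

The columns with $|E_j|\ge|R_j|/2$ are chosen with total probability at most $2|E|/|R|$. For these we use $\eta_{t-1}(R')\le|\Pi R|$. They contribute at most $4|E|$ to the expectation.

Every other column has $|L_j|>|R_j|/2$. So some row of $L$ with a nonzero $j$-th entry has at most $|L|/|L_j|\le4|R|/|R_j|$ nonzero entries. Scale this row to a vector $v^\top$ with $v_j=1$. The rows of $L-L_jv^\top$ lie in the row space of $L$ and vanish at $j$. Hence this matrix has rank at most $t-1$. Since

$$R'=\Pi(L-L_jv^\top)+\Pi(E-E_jv^\top),$$

we obtain $\mathbb E_i\,\eta_{t-1}(R')\le2|E|+8|E_j||R|/|R_j|$. Column $j$ has probability $|R_j|/|R|$, so these columns contribute at most $10|E|$. ∎

**Lemma 5.10.** *Let $Y$ be symmetric of rank at most $2k$, let $1\le t\le k$, and suppose $|Y|>384k^2\sigma_t(Y)$. Choose $j$ with probability $|Y_j|/|Y|$. With probability at least $1/2$, we have $Y_{jj}>0$ and*

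$$\sigma_{t-1}\bigl(Y-Y_jY_j^\top/Y_{jj}\bigr)\le81k\,\sigma_t(Y).$$

*Proof.* A symmetric matrix of rank at most $r$ with $u$ nonzero diagonal entries has at least $u^2/r$ nonzero entries. Indeed, consider its support graph on these $u$ indices. An independent set gives a nonsingular diagonal submatrix, and so has size at most $r$. Turán's theorem gives the bound.

Write $Y=L+E$ with $L\in P_{t,n}$ and $|E|=\sigma:=\sigma_t(Y)$. The matrix $E$ has rank at most $3k$, so it has at most $\sqrt{3k\sigma}$ nonzero diagonal entries. Since $L_{ij}\ne0$ implies $L_{ii}>0$, we also have $|L_j|^2\le k|L|\le2k|Y|$.

Call a nonzero column of $Y$ *typical* if $|E_j|\le4\sigma|Y_j|/|Y|$. The chosen column is typical with probability at least $3/4$. A typical column has $|E_j|\le|Y_j|/2$, and therefore

$$|Y_j|/2\le|L_j|\le3|Y_j|/2,\qquad|Y_j|^2\le8k|Y| .$$

The probability that $j$ is typical and $E_{jj}\ne0$ is thus at most $\sqrt{3k\sigma}\sqrt{8k|Y|}/|Y|\le1/4$.

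Suppose now that $j$ is typical and $E_{jj}=0$. Then $Y_{jj}=L_{jj}>0$, and $L-L_jL_j^\top/L_{jj}$ belongs to $P_{t-1,n}$. It differs from $Y-Y_jY_j^\top/Y_{jj}$ by

$$E-\frac{E_jY_j^\top+L_jE_j^\top}{Y_{jj}}.$$

This matrix has at most $\sigma+\frac52|E_j||Y_j|\le\sigma+80k\sigma$ nonzero entries. ∎

*Proof of Theorem 4.4.* In this proof we multiply $\lambda$ by $k$, so that the union bounds allow for $2^k$ times as many events. Compute $N$ and $\tau$ by Lemma 5.4.

Every $X$ of rank at most $k$ satisfies $\tau\le\alpha_0|M-X|$. Lemma 5.5 therefore lets us recognize whether $M=X$ and estimate $|M-X|$ within a factor $1\pm1/3$. With one further rejection step, it also lets us draw a uniformly random nonzero entry of $M-X$. Each of these tasks costs $n\,\mathrm{poly}(k)$.

One run of the algorithm has two phases. In the first, start from $R=M$ and apply the step of Lemma 5.9 up to $k$ times, stopping if $R=0$. Each step reads one row and one column. We obtain $X=M-R$ of rank at most $k$ with $\mathbb E|M-X|\le14^k\mathrm{opt}$. Put $Y=(X+X^\top)/2$. By Markov's inequality, with probability at least $1/2$,

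$$|M-Y|\le4\cdot14^k\,\mathrm{opt}_+,\qquad\sigma_k(Y)\le5\cdot14^k\,\mathrm{opt}_+ .$$

In the second phase, apply the step of Lemma 5.10 up to $k$ times, sampling by Lemma 5.3. Each step appends the column $Y_j/\sqrt{Y_{jj}}$ to $U$ and replaces $Y$ by $Y-Y_jY_j^\top/Y_{jj}$, which does not increase its rank. Stop if $Y=0$ or if the pivot is not positive. Record every intermediate $U$, including the empty one, padded with zero columns.

By Lemma 5.10, with probability at least $2^{-k}$ all steps succeed until the current matrix satisfies $|Y|\le384k^2\sigma_t(Y)$. Here $t$ is the number of steps remaining, and the condition is automatic at $t=0$. The factor recorded at that moment satisfies

$$|M-UU^\top|\le4\cdot14^k\,\mathrm{opt}_++384k^2(81k)^k\cdot5\cdot14^k\,\mathrm{opt}_+ .$$

Perform $2^{k+1}\lambda$ independent runs, and return the recorded factor with the smallest estimated loss. With high probability some run succeeds. The selection loses a factor of at most $2$. ∎

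### 5.6 Proof of the Zero-One Law

*Proof of Theorem 4.5.* Suppose that $\psi(2x)\le2^p\psi(x)$ for all $x$, where $p\ge1$. Define

$$\tilde\psi(x)=\sup_{t\ge1}t^{-p}\psi(tx).$$

For $2^h\le t\le2^{h+1}$ we have $t^{-p}\psi(tx)\le2^p\psi(x)$. Hence $\psi\le\tilde\psi\le2^p\psi$. The function $\tilde\psi$ is nondecreasing, and $\tilde\psi(ux)\le u^p\tilde\psi(x)$ for $u\ge1$. So $\tilde\psi\in\Psi_p$. Apply Theorem 4.1 and Corollary 4.2 to $\tilde\psi$, with $\varepsilon=1/5$ and $\mathcal C=P_{k,n}$. This proves the first claim with $A=2^{p+1}$.

Now suppose that $\psi$ is not doubling. Choose $x>0$ with $\psi(2x)>An^2\psi(x)$. For a uniformly random pair $a<b$ and an independent uniform sign $\varsigma$, let

$$M=2x\bigl(I+\varsigma(e_ae_b^\top+e_be_a^\top)\bigr)\in P_n .$$

Choose $z\in\{-1,1\}^n$ with $z_az_b=\varsigma$. Every entry of $M-xzz^\top$ has absolute value $x$. Hence $\mathrm{opt}_+\le n^2\psi(x)$.

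Fix the random choices of an algorithm that makes at most $n(n-1)/8$ queries. On the input $2xI$ it inspects at most a quarter of the pairs and returns some matrix $L$. If $\{a,b\}$ is not among these pairs, it returns the same $L$ on $M$. For at least one of the two signs we have $|2x\varsigma-L_{ab}|\ge2x$, and then

$$\|M-L\|_\psi\ge\psi(2x)>A\,\mathrm{opt}_+ .$$

The algorithm thus fails with probability at least $3/8$ on the random input. Averaging over its random choices, it fails with probability greater than $1/3$ on some fixed input. ∎

## 6 Discussion

For positive semidefinite matrices, the doubling condition alone decides whether robust PCA has to read a constant fraction of its input. Convexity and homogeneity of the loss play no role, and neither does incoherence. For the standard robust losses, including the number of outliers, nearly linearly many entries determine the entire objective at fixed rank, up to a factor $1\pm\varepsilon$.

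The results are asymptotic. We have not optimized the exponents, and we report no experiments. Two questions remain. The first is the optimal dependence of the sketch on $k$ and $\varepsilon$. The second is whether the ratio in Theorem 4.4 can be lowered to $1+\varepsilon$ in nearly linear time for fixed $k$. Corollary 4.2 shows that the entries we read already contain enough information for this.

## References

- P. Anderson, A. Bakshi, S. B. Hopkins. Entrywise low-rank approximation and matrix $p\to q$ norms via global correlation rounding. arXiv:2604.22699, 2026.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- A. Bakshi, N. Chepurko, D. P. Woodruff. Robust and sample optimal algorithms for PSD low-rank approximation. *FOCS*, 2020. arXiv:1912.04177.
- F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, D. P. Woodruff. A PTAS for $\ell_p$-low rank approximation. *SODA*, 2019.
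- R. Bhattacharjee, E. N. Epperly, C. Musco, A. Tian. Fast length-squared sampling for positive-semidefinite matrices. arXiv:2608.12503, 2026.
- K. Bringmann, P. Kolev, D. P. Woodruff. Approximation algorithms for $\ell_0$-low rank approximation. *NeurIPS*, 2017.
- E. J. Candès, X. Li, Y. Ma, J. Wright. Robust principal component analysis? *J. ACM*, 2011.
- Y. Chen, E. N. Epperly, J. A. Tropp, R. J. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. *Comm. Pure Appl. Math.*, 2025.
- Y. Cherapanamjeri, K. Gupta, P. Jain. Nearly optimal robust matrix completion. *ICML*, 2017.
- F. Chierichetti, S. Gollapudi, R. Kumar, S. Lattanzi, R. Panigrahy, D. P. Woodruff. Algorithms for $\ell_p$ low-rank approximation. *ICML*, 2017.
- V. Cohen-Addad, C. Fan, S. Ghoshal, E. Lee, A. de Mesmay, A. Newman, T. C. Wang. A PTAS for $\ell_0$-low rank approximation: solving dense CSPs over reals. *SODA*, 2024.
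- A. Deshpande, S. Vempala. Adaptive sampling and fast low-rank matrix approximation. *RANDOM*, 2006.
- L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- M. A. Gilles, H. Wilber. Low-rank approximation by randomly pivoted LU. arXiv:2601.22344, 2026.
- N. Gillis, S. A. Vavasis. On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. *Math. Oper. Res.*, 2018.
- P. W. Goldberg, M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- D. Haussler, E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.
- C. Herrera, F. Krach, A. Kratsios, P. Ruyssen, J. Teichmann. Denise: deep robust principal component analysis for positive semidefinite matrices. *TMLR*, 2023. arXiv:2004.13612.
- C. Musco, C. Musco, D. P. Woodruff, T. Yasuda. Active linear regression for $\ell_p$ norms and beyond. *FOCS*, 2022.
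- C. Musco, D. P. Woodruff. Sublinear time low-rank approximation of positive semidefinite matrices. *FOCS*, 2017.
- Z. Song, D. P. Woodruff, P. Zhong. Low rank approximation with entrywise $\ell_1$-norm error. *STOC*, 2017.
- Z. Song, D. P. Woodruff, P. Zhong. Towards a zero-one law for column subset selection. *NeurIPS*, 2019.
- N. Srebro, N. Alon, T. Jaakkola. Generalization error bounds for collaborative prediction with low-rank matrices. *NeurIPS*, 2004.
- H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.
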